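# Concentration of One-Dimensional Adapted Diffusion: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Poliannikov, Zhizhina, and Krim on the concentration of a discretized one-dimensional adapted diffusion near the global minima of its Hamiltonian. The proof applies one step of the chain to one explicit function, and uses neither the Gibbs measure nor a Poisson equation. We assume that the diffusion coefficient is positive away from the global minima and that the noise has a finite moment of order $p>2$. The temperature tends to zero with the step $a$ and is at least $C_0/|\ln a|$, where $(p-2)C_0$ is at least four times the oscillation of the Hamiltonian. This covers the setting of the original proof. Examples show that the positivity assumption is necessary and that the bound on $C_0$ is sharp.**

***Index Terms*—Lyapunov functions, Markov chains, optimization methods, simulated annealing.**

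## I. Introduction

Annealing methods look for the global minima of an energy $H$ by running a random dynamics at a low temperature $\delta$, see [1], [2]. Poliannikov, Zhizhina, and Krim [3] proposed to adapt the noise to $H$ through a coefficient $\omega$:

$$dX=-\Big(\omega(X)H'(X)-\frac{\delta}{2}\,\omega'(X)\Big)dt+\sqrt{\delta\,\omega(X)}\,dB. \tag{1}$$

Here $B$ is a Brownian motion. Their main theorem concerns the Euler scheme for (1). It says that the stationary distribution concentrates on the global minima of $H$ when the step and the temperature vanish together, the temperature at most logarithmically fast.

The proof in [3], which follows Pflug [4], compares the chain with the Gibbs measure. Two cutoff functions are combined and centered under that measure, and the centering constant is estimated. A Poisson equation is then solved, and three derivatives of the solution are computed and inserted in a Taylor expansion. Poisson equations also underlie the later multidimensional error bounds in [5], [6]. Another route to concentration is the Freidlin–Wentzell theory, which is applied to stochastic gradient descent in [7].

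In this paper, we avoid the comparison altogether. A single explicit function satisfies a drift inequality, and integrating that inequality proves the theorem. The general tools are classical. Bounding a stationary expectation by a drift inequality is the Foster–Lyapunov method, see [8]. Lyapunov functions modeled on the scale function of a diffusion, with short and long jumps treated separately, are standard in the study of Lamperti's problem [9], see [10, Ch. 2]. Our contribution is the particular test function and the sharp moment condition that it yields.

Section II states the theorem and relates its hypotheses to those of [3]. Section III explains the choice of the test function. Section IV gives two examples showing that the hypotheses are needed, and Section V concludes. The whole proof of the theorem is in the Appendix and does not depend on Sections III and IV.

## II. Theoretical Results

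As in [3], we work on $\mathsf X=[-R,R]$ with periodic boundary conditions. Thus $H$ and $\omega\ge0$ are smooth and $2R$-periodic, and $\min H=0$. (Remark 2 in the Appendix treats nonperiodic data.) Put $M=\max H$. For a step $a>0$ and a temperature $\delta(a)>0$, the chain is

$$X_{n+1}=X_n-a\Big(\omega(X_n)H'(X_n)-\frac{\delta(a)}2\,\omega'(X_n)\Big)+\sqrt{a\delta(a)\omega(X_n)}\,W_n \pmod{2R}. \tag{2}$$

The $W_n$ are independent copies of a variable $W$ with mean $0$ and variance $1$. We write $\mathsf P_af(x)=\mathbb E[f(X_1)\mid X_0=x]$.

*Proposition 1:* The chain (2) has a stationary distribution. Every stationary distribution $\gamma^a$ satisfies

$$\int(\mathsf P_af-f)\,d\gamma^a=0 \tag{3}$$

for all continuous periodic $f$.

*Proof:* The operator $\mathsf P_a$ preserves continuity and $\mathsf X$ is compact. Hence the averaged laws of $X_1,\dots,X_n$ have a weak limit point, which is stationary. Identity (3) is the definition of stationarity. ■

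Let $\mathsf U_\varepsilon(H)$ be the set of points at distance less than $\varepsilon$ from a global minimum of $H$.

*Theorem 1:* Let $C_0>0$, and suppose that, as $a\to0$,

$$\delta(a)\to0,\qquad \delta(a)\ge-\frac{C_0}{\ln a}. \tag{4}$$

Assume that

- **(A)** $\omega(x)>0$ whenever $H(x)>0$;
- **(B)** $\mathbb E|W|^p<\infty$ for some $p>2$ with $(p-2)C_0\ge4M$.

Then, for every $\varepsilon>0$ and every choice of stationary distributions, $\gamma^a(\mathsf U_\varepsilon(H))\to1$ as $a\to0$. Moreover, for every $h>0$ there is a constant $K$ such that, for all small $a$,

$$\int e^{2H/\delta(a)}\,d\gamma^a\le Ke^{4h/\delta(a)}. \tag{5}$$

*Proof:* Given in the Appendix. ■

Conditions (A) and (B) are not printed in the statement of [3, Theorem 1], and Section IV shows that the statement is false if either is simply omitted. The proof in [3] relies on conditions of the same kind. It divides by $\omega$ in its equation (29), uses $\mathbb EW^3=0$ in (33), and takes $C_0$ larger than an unspecified constant in (39).

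The result of [3] is therefore contained in the case $p=3$ of Theorem 1. In that case any $C_0\ge4M$ works, and the third moment need not vanish. If $W$ has all moments, as Gaussian noise does, then every $C_0>0$ is allowed.

## III. Choice of the Test Function

Write $\beta=2/\delta(a)$. The generator of (1) is

$$\mathsf L_af=\omega\,(\beta^{-1}f''-H'f')+\beta^{-1}\omega'f', \tag{6}$$

and its last term will be negligible. In view of (3), we want a periodic $f$ whose drift is large and positive wherever $H$ is not small.

The bracket in (6) vanishes when $f'=e^{\beta H}$. When $f'=e^{\beta(H\pm s)}$, it equals $\pm s'e^{\beta(H\pm s)}$. We take for $s$ a smooth sawtooth of small height, which rises all the way around the circle except for one drop near a global minimum.

Neither exponential is the derivative of a periodic function, since both are positive. Their difference is such a derivative, once $s$ is shifted by a suitable constant. For this difference the two contributions add up:

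$$f'=e^{\beta H}\sinh\beta s\quad\Longrightarrow\quad\beta^{-1}f''-H'f'=s'\,e^{\beta H}\cosh\beta s. \tag{7}$$

The right-hand side is at least a constant multiple of $e^{\beta H}$, except near the minimum, where it is comparatively small. The drift can then average to zero only if $\gamma^a$ gives little mass to the larger values of $H$.

The same weight $e^{\beta H}\cosh\beta s$ bounds the derivatives of $f$ pointwise, up to powers of $\beta$. The discretization error of a short step is therefore a small fraction of the main term, however high the barriers of $H$ are.

## IV. Examples

### A. Example 1

Suppose that (A) fails, so that $\omega(x_0)=0$ and $H(x_0)>0$ at some point $x_0$. Since $\omega\ge0$, we also have $\omega'(x_0)=0$, and the chain never leaves $x_0$. The point mass at $x_0$ is stationary for every $a$. Hence (A) is necessary.

### B. Example 2

Heavy-tailed noise is known to move a particle between wells with little regard for their depth, see [11]. We use this effect to show that the inequality in (B) cannot be weakened.

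*Proposition 2:* Let $p\ge2$ and $M,C_0>0$ satisfy $(p-2)C_0<4M$. Take $R=2$, $\omega\equiv1$, and $\delta(a)=-C_0/\ln a$. There exist an energy $H$ with maximum $M$, a symmetric $W$ with variance $1$ and $\mathbb E|W|^p<\infty$, a number $\varepsilon>0$, and steps $a_k\to0$ such that $\gamma^{a_k}(\mathsf U_\varepsilon(H))\le6/7$ for all large $k$.

*Proof:* Put $D=(p-2)C_0/4<M$. Choose $\varepsilon\in(0,1)$ and $0<\lambda<g<M$ with $\lambda(1-\varepsilon)>D$. Let $H$ be even, vanish only at $\pm2$, have maximum $M$, and satisfy $H'=g$ on $[\varepsilon,1]$. For $k\ge2$, set

$$a_k=e^{-C_0k^2/2},\quad \beta_k=\frac2{\delta(a_k)}=k^2,\quad w_k=\frac{2}{\sqrt{a_k\delta(a_k)}},\quad \tau_k=2^{-k}w_k^{-p}.$$

Let $W$ be symmetric with $\mathbb P(|W|=w_k)=\tau_k$. Since $\sum\tau_k\le\sum\tau_kw_k^2\le1/2$, the remaining mass can be placed at two opposite points of $[-1,1]$ so that the variance is $1$. Then $\mathbb E|W|^p<\infty$, and

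$$\mathbb P(|W|\ge w_k)\le2\tau_k,\qquad \tau_k=a_k\,e^{-D\beta_k-o(\beta_k)}. \tag{8}$$

Take $k$ large and write $a=a_k$, $\beta=\beta_k$. The step from $x$ is $\Delta=-aH'(x)+2W/w_k$. On the event $E=\{|W|<w_k\}$ we have $\beta|\Delta|=o(1)$ uniformly, because $\beta_kw_{k-1}/w_k\to0$.

Let $G(x)=\cosh(\lambda\beta x)/\cosh(\lambda\beta)$. With $z=\lambda\beta\Delta$, we have on $E$

$$G(x+\Delta)/G(x)=1+z\tanh(\lambda\beta x)+\big(\tfrac12+o(1)\big)z^2.$$

Since $\mathbb E[W\mid E]=0$ and $\mathbb E[W^2\mid E]\to1$, it follows that

$$\mathbb E[G(x+\Delta)\mid E]-G(x)=a\beta\lambda\,G(x)\big[\lambda-H'(x)\tanh(\lambda\beta x)+o(1)\big]. \tag{9}$$

For $\varepsilon\le|x|\le1$ this is negative, because $\lambda<g$. For $|x|\le\varepsilon$ it is $O(a\beta e^{-\lambda(1-\varepsilon)\beta})$, which is at most $\tau_k$ by (8).

Now let $V=\min(1,G)$ on $[-2,2]$, extended periodically. Then $V\le G$ on $\mathbb R$, with equality on $[-1,1]$. On the rest of $\mathsf X$, the function $V$ takes its maximal value $1$. Thus (8) and (9) give $\mathsf P_aV-V\le3\tau_k$ everywhere.

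From a point of $\mathsf U_\varepsilon(H)$, no step increases $V$. The event $|W|=w_k$ carries such a point to within $\varepsilon+O(a)$ of the origin, where $V\le1/2$. Hence $\mathsf P_aV-V\le-\tau_k/2$ on $\mathsf U_\varepsilon(H)$. By (3), the mass $m=\gamma^a(\mathsf U_\varepsilon(H))$ satisfies $m/2\le3(1-m)$, that is, $m\le6/7$. ■

For $p=2$, the same proof works with $a_k=e^{-k^3}$ and $\delta(a)=2|\ln a|^{-2/3}$. This schedule satisfies (4) for every $C_0$. Finite variance alone is therefore insufficient, even if $C_0$ may depend on $H$ and $W$.

## V. Conclusion

Under (A) and (B), the concentration theorem of [3] follows from one drift inequality for an explicit function. The argument also gives the exponential bound (5) and the sharp relation between $C_0$, the oscillation of $H$, and the moments of the noise. Like the theorem of [3], it is one-dimensional and concerns stationary distributions. We make no claim about the time needed to reach them.

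## Appendix
## Proof of Theorem 1

Fix $h>0$ and put $\beta=2/\delta(a)$. Throughout, $a$ is small, $K$ denotes constants independent of $a$ and $x$, and $o(1)$ is uniform in $x$. Condition (4) gives $a\le e^{-C_0\beta/2}$. Together with (B), this yields

$$\beta\to\infty,\qquad a\beta\to0,\qquad a^{p/2}e^{\beta M}\le a. \tag{10}$$

*The test function.* Fix a smooth periodic $s$ with $0\le s\le h$ and $s'>0$ on $\{H\ge h\}$. To obtain one, take a smooth periodic $\rho$ of mean $1$ supported in $\{H<h\}$, and rescale and shift a primitive of $1-\rho$. For $c\in[0,h]$, let

$$u=e^{\beta H}\sinh\beta(s-c),\qquad v=e^{\beta H}\cosh\beta(s-c).$$

The integral of $u$ over a period is nonnegative at $c=0$ and nonpositive at $c=h$. Choose $c=c(a)$ so that it vanishes. Then $u$ has a periodic primitive $f$. We have

$$u'=\beta(H'u+s'v),\qquad v'=\beta(H'v+s'u). \tag{11}$$

From the definitions and (11),

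$$|u|\le v,\qquad e^{\beta H}\le v\le e^{\beta(H+h)},\qquad |u'|,|v'|\le K\beta v,\qquad |u''|\le K\beta^2v. \tag{12}$$

*One step of the chain.* The step from $x$ is $\Delta=-ab+\sqrt{2a\omega/\beta}\,W$, where $b=\omega H'-\omega'/\beta$. Here and below, functions written without an argument are evaluated at $x$. Note that

$$|\beta\Delta|\le K\sqrt{a\beta}\,(1+|W|). \tag{13}$$

Define $r$ by

$$f(x+\Delta)-f(x)=u\Delta+\tfrac12u'\Delta^2+r.$$

We have $\mathbb E\Delta=-ab$ and $\mathbb E\Delta^2=2a\omega/\beta+a^2b^2$. By (11) the terms $\pm a\omega H'u$ cancel, and (10) and (12) give

$$\mathbb E\big[u\Delta+\tfrac12u'\Delta^2\big]=a\omega s'v+\frac a\beta\,\omega'u+\frac{a^2b^2}2\,u'=av\,\big(\omega s'+o(1)\big). \tag{14}$$

Let $q=\min(p,3)>2$. If $|\beta\Delta|\le1$, the bound $|v'|\le K\beta v$ shows that $v(y)\le e^Kv(x)$ for $y$ between $x$ and $x+\Delta$. Taylor's formula then gives

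$$|r|\le K\beta^2v|\Delta|^3\le K\beta^{-1}v\,|\beta\Delta|^q.$$

If $|\beta\Delta|>1$, then by (12) each of $|f(x+\Delta)-f(x)|$, $|u\Delta|$, and $|u'|\Delta^2$ is at most $Ke^{\beta(M+h)}|\beta\Delta|^p$, and hence so is $|r|$. Adding the two bounds and using (13) and (10), we get

$$\mathbb E|r|\le Kav\,(a\beta)^{q/2-1}+Ka\,\beta^{p/2}e^{\beta h}\le av\cdot o(1)+Ka\,e^{2\beta h}. \tag{15}$$

*Integration.* By (A), there is $\kappa>0$ such that $\omega s'\ge2\kappa$ on the compact set $\{H\ge h\}$. Off this set, $v\le e^{2\beta h}$. Hence (14) and (15) give, on all of $\mathsf X$,

$$\mathsf P_af-f\ge a\big(\kappa v-Ke^{2\beta h}\big). \tag{16}$$

The left-hand side has integral zero under $\gamma^a$. Therefore

$$\int e^{\beta H}d\gamma^a\le\int v\,d\gamma^a\le Ke^{2\beta h},$$

which is (5). Given $\varepsilon>0$, compactness lets us choose $h>0$ with $H\ge3h$ outside $\mathsf U_\varepsilon(H)$. Markov's inequality then gives

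$$\gamma^a\big(\mathsf X\setminus\mathsf U_\varepsilon(H)\big)\le Ke^{-\beta h}\to0.\qquad ■$$

*Remark 1 (light tails):* Suppose that (A) holds and $\mathbb Ee^{t|W|}<\infty$ for some $t>0$. Then (4) and (B) can be replaced by $\delta(a)\to0$ and $a/\delta(a)\to0$. Indeed, (12) gives $|r|\le K\beta^{-1}v|\beta\Delta|^3e^{K|\beta\Delta|}$ for steps of any length. By (13), $\mathbb E|r|\le Kav\sqrt{a\beta}$, which replaces (15).

*Remark 2 (nonperiodic data):* Theorem 1 also holds for smooth nonperiodic $H$ and $\omega$ on $[-R,R]$, if a step that leaves the interval is projected or reflected back into it. Take $c=0$, and choose $s$ with $|s|\le h$, $s'>0$ on $\{H\ge h\}$, and $s(-R)>0>s(R)$. Extend $H$ and $s$ smoothly past the endpoints. Then $f'>0$ near $-R$ and $f'<0$ near $R$, so returning a step with $|\beta\Delta|\le1$ to the interval can only increase $f$. The bound for $|\beta\Delta|>1$ holds with any landing point of $\mathsf X$ in place of $x+\Delta$. Thus (16) remains valid.
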